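# LNLQ AND CRAIG: OPTIMAL ERROR BOUNDS FROM A UNION OF SPECTRAL INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best error bounds that the Golub-Kahan process can provide for a consistent least-norm problem when the nonzero singular values are known to lie strictly inside a finite union of intervals. Arithmetic is exact, and optimality is among bounds that use only the completed steps and the intervals. The error norms depend on two unknown scalars, whose exact range we find by rational interpolation at the endpoints. The cost per iteration depends only on the number of intervals, although exponentially. The Gauss-Radau theorem behind LNLQ (Estrin, Orban, and Saunders, 2019c) and the ellipsoid of Hallman (2020) are the case of a single half-line. One known gap can reduce the resulting CRAIG bounds by an arbitrarily large factor. When only an underestimate $\sigma_{\rm est}$ of the smallest nonzero singular value is known, we prove a converse: the LNLQ bound exceeds the error in the multipliers by a factor of at most $1+(\sigma_{\rm est}\|L_k^{-1}\|_F)^{-2}$, where $L_k$ is the bidiagonal. We also obtain optimal bounds for SYMMLQ on consistent indefinite systems with a known spectral gap around zero.

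**Key words.** Least-norm problem, error bounds, Gauss-Radau quadrature, moment problem, LNLQ, CRAIG, SYMMLQ.

**AMS subject classifications.** 44A60, 65D32, 65F10, 65F20, 65F50

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$ and $0\ne b\in\operatorname{Range}(A)$. We consider

$$\underset{x}{\text{minimize}}\ \tfrac12\|x\|^2\quad\text{subject to}\quad Ax=b. \tag{1}$$

With $K:=AA^T$, the shortest vector of multipliers is $y_\star=K^\dagger b$, and the solution is $x_\star=A^Ty_\star$. We ask how large and how small the errors of the CRAIG and LNLQ iterates can be, given the steps performed so far and a set that encloses the singular values.

Existing bounds for (1) start from a number $0<\sigma_{\rm est}<\sigma_r$, where $\sigma_r$ is the smallest nonzero singular value. Arioli (2013) bounds the CRAIG errors by Gauss-Radau quadrature (Golub and Meurant, 1994). Estrin, Orban, and Saunders (2019c) introduce LNLQ and deduce bounds for both methods from their Theorem 1, a Gauss-Radau inequality that also underlies LSLQ (Estrin et al., 2019b).

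The closest earlier work is that of Hallman (2020). He shows for LSQR and the conjugate gradient method (CG) that the solution lies in an ellipsoid, and obtains Euclidean bounds that are sharp when only a lower spectral bound is known. Frommer, Kahl, Lippert, and Rittich (2013) give Euclidean bounds with a delay, and Papež and Tichý (2023) give adaptive estimates for CRAIG.

**Motivation.** These results leave three matters unsettled.

First, the CRAIG bounds become loose in later iterations even when $\sigma_{\rm est}$ is very accurate. Meurant and Tichý (2023) show that this happens to CG in exact arithmetic. Because the bounds are already sharp or nearly so, a remedy needs more information. Theorems 1 and 2 make optimal use of any enclosure by finitely many intervals.

Second, Estrin et al. (2019c) observe that the LNLQ bounds stay close to the error. Theorem 3 proves this under their hypotheses, with a sharp worst-case constant for the error in $y$.

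Third, the SYMMLQ bound of Estrin et al. (2019a) is only an estimate for indefinite systems. Corollary 3 gives the optimal bound when a gap around zero is known.

Our tools come from the moment problem. Solvability on a union of intervals and the existence of extremal quadratures are classical (Krein and Nudelman, 1977). Nailwal and Zalar (2024) treat rational moments on closed sets, and di Dio (2015) studies the range of the Stieltjes transform in the presence of gaps. The solvability conditions involve Hankel matrices whose order grows with the number of steps. Our contribution is to express the errors in coordinates that reduce those conditions to interpolation problems of fixed size, with data supplied by scalar recurrences.

Section 2 recalls the methods, and section 3 introduces the coordinates. Section 4 derives the optimal bounds, which section 5 works out for one and two intervals. Section 6 concerns tightness, section 7 treats indefinite systems, and section 8 discusses limitations.

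**Notation and assumptions.** Vector norms are Euclidean, $\sigma_1=\|A\|$, and $\Pi_j$ is the space of real polynomials of degree at most $j$, with $\Pi_{-1}=\{0\}$. Arithmetic is exact throughout. We assume that

$$\mathcal K_k:=\operatorname{span}\{b,Kb,\dots,K^{k-1}b\}$$

has dimension $k$, and set $\mathcal K_0=\{0\}$. Vectors are padded with zeros when problems of different sizes are compared.

## 2. Background.

### 2.1. The Golub-Kahan process and the iterates.

Starting from $\beta_1u_1=b$, the Golub and Kahan (1965) process generates $U_k$ and $V_k$ with orthonormal columns such that

$$A^TU_k=V_kL_k^T,\qquad AV_{k-1}=U_kB_{k-1}.$$

Here $L_k$ is lower bidiagonal with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_k$, and $B_{k-1}$ consists of its first $k-1$ columns. The columns of $U_k$ span $\mathcal K_k$. The tridiagonal $T_k:=U_k^TKU_k=L_kL_k^T$ has its eigenvalues in $[\sigma_r^2,\sigma_1^2]$.

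The CRAIG iterates start from zero and are

$$y_k^C=\beta_1U_kT_k^{-1}e_1,\qquad x_k^C=A^Ty_k^C=x_{k-1}^C+\tau_kv_k,\qquad\tau_k\neq0.$$

The vector $x_k^C$ is the orthogonal projection of $x_\star$ onto $\operatorname{Range}(V_k)$, and its residual is $r_k^C=-\beta_{k+1}\tau_ku_{k+1}$. The LNLQ iterate $y_k^L$ is the orthogonal projection of $y_\star$ onto $K\mathcal K_{k-1}$, and $x_k^L=A^Ty_k^L$ (Estrin et al., 2019c, Propositions 1–3).

### 2.2. The Gauss-Radau bounds.

Let $\widetilde T_k$ be obtained by lowering the last diagonal entry of $T_k$ until the smallest eigenvalue equals $\sigma_{\rm est}^2$. For functions $f$ with negative odd derivatives, Theorem 1 of Estrin et al. (2019c) gives

$$b^Tf(K)b\le\beta_1^2e_1^Tf(\widetilde T_k)e_1. \tag{2}$$

In their notation,

$$\tilde\zeta_k^2=\beta_1^2e_1^T\widetilde T_k^{-2}e_1-\|y_k^L\|^2,\qquad \bar\zeta_k^2=\|y_k^C-y_k^L\|^2,\qquad \tilde\tau_k^2=\beta_1^2e_1^T\widetilde T_k^{-1}e_1-\|x_{k-1}^C\|^2,$$

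and the resulting bounds are

$$\|y_\star-y_k^L\|^2\le\tilde\zeta_k^2,\qquad \|x_\star-x_k^L\|^2\le\Delta_k^2:=\tilde\tau_k^2-\tau_k^2+\|x_k^C-x_k^L\|^2, \tag{3}$$

$$\|y_\star-y_k^C\|^2\le\tilde\zeta_k^2-\bar\zeta_k^2,\qquad \|x_\star-x_k^C\|^2\le\tilde\tau_k^2-\tau_k^2. \tag{4}$$

The right-hand side of (2) does not involve $\alpha_k$. It depends on the $k-1$ completed steps, that is, on $\beta_1$ and $B_{k-1}$. Our optimality statements refer to those same steps.

## 3. Coordinates for the error.

### 3.1. A trace identity.

Let $p_k$ be the component of $b$ orthogonal to $K\mathcal K_{k-1}$, and let $\phi_k:=\|p_k\|>0$. This vector is the LSQR residual after $k-1$ steps, and $b^Tp_k=\phi_k^2$. Since $\mathcal K_k$ is the orthogonal sum of $K\mathcal K_{k-1}$ and the span of $p_k$, we may write

$$y_\star=y_k^L+\gamma_\star p_k+z,\qquad z\perp\mathcal K_k,\qquad\delta_\star:=\|z\|^2/\phi_k^2. \tag{5}$$

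We call $(\gamma_\star,\delta_\star)$ the *coordinates* of the problem at step $k$. Define also

$$\gamma_0:=0,\qquad\gamma_k:=\operatorname{trace}(T_k^{-1})=\|L_k^{-1}\|_F^2,\qquad\tilde\gamma_k:=\operatorname{trace}(\widetilde T_k^{-1}).$$

The number $\gamma_k$ is familiar in regularization theory as the modulus of the derivative at zero of the CG residual polynomial (Hanke, 1995).

**Proposition 1.** *If $\widehat T$ is nonsingular and differs from $T_k$ at most in its last diagonal entry, then*

$$\beta_1U_k\widehat T^{-1}e_1=y_k^L+\operatorname{trace}(\widehat T^{-1})\,p_k.$$

*Moreover, $y_j^C=y_k^L+\gamma_jp_k$ for $j=k-1$ and $j=k$.*

*Proof.* Call the left-hand side $\hat y$. The first $k-1$ rows of $\widehat T$ and $T_k$ agree, so $U_{k-1}^T(b-K\hat y)=0$. Hence $y_\star-\hat y\perp K\mathcal K_{k-1}$, and $\hat y-y_k^L$ is a multiple of $p_k$.

In the basis $b,Kb,\dots,K^{k-1}b$, the coefficient of $b$ is zero for $y_k^L$ and one for $p_k$. The multiple is therefore the coefficient of $b$ in $\hat y$. Define $F\in\Pi_{k-1}$ by $1-\lambda F(\lambda)=\det(I-\lambda\widehat T^{-1})$. The Cayley-Hamilton theorem gives $\widehat T^{-1}=F(\widehat T)$. Because $\beta_1U_k\widehat T^{\,i}e_1=K^ib$ for $i<k$, we have $\hat y=F(K)b$, and the coefficient is $F(0)=\operatorname{trace}(\widehat T^{-1})$.

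The case $j=k$ is $\widehat T=T_k$. For $j=k-1$ we again have $U_{k-1}^T(b-Ky_{k-1}^C)=0$, and the same argument applies with $F$ defined from $T_{k-1}$. ∎

Proposition 1 rewrites the ingredients of (3)–(4) as

$$|\tilde\zeta_k|=\phi_k\tilde\gamma_k,\qquad|\bar\zeta_k|=\phi_k\gamma_k,\qquad\tilde\tau_k^2-\tau_k^2=\phi_k^2(\tilde\gamma_k-\gamma_k). \tag{6}$$

It also gives the errors. From (5) and $\|x_\star-x_j^C\|^2=b^T(y_\star-y_j^C)$,

$$\|y_\star-y_k^L\|^2=\phi_k^2(\gamma_\star^2+\delta_\star),\qquad\|x_\star-x_j^C\|^2=\phi_k^2(\gamma_\star-\gamma_j)\quad(j=k-1,k). \tag{7}$$

In particular $\gamma_\star\ge\gamma_k$ and $\tau_k^2=\phi_k^2(\gamma_k-\gamma_{k-1})$. Since $\tau_kv_k=(\gamma_k-\gamma_{k-1})A^Tp_k$ and $x_k^C-x_k^L=\gamma_kA^Tp_k$,

$$\|x_\star-x_k^L\|^2=\|x_\star-x_k^C\|^2+\|x_k^C-x_k^L\|^2,\qquad\|x_k^C-x_k^L\|^2=\frac{\phi_k^2\gamma_k^2}{\gamma_k-\gamma_{k-1}}. \tag{8}$$

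Finally, the two expressions for $y_i^C$ give $y_{i+1}^L-y_i^L=\gamma_i(p_i-p_{i+1})$. For $1\le j\le k$ it follows that

$$y_\star-y_j^C=\sum_{i=j}^{k-1}(\gamma_i-\gamma_j)(p_i-p_{i+1})+(\gamma_\star-\gamma_j)p_k+z. \tag{9}$$

The terms of (9) are mutually orthogonal, and $\|p_i-p_{i+1}\|^2=\phi_i^2-\phi_{i+1}^2$. Thus $(\gamma_\star,\delta_\star)$ is the only unknown in all of these error norms.

### 3.2. Two polynomials.

We use the reciprocal $\xi$ of an eigenvalue as variable. For a polynomial $F$, put

$$J_k(F):=F(K^\dagger)K^{k-1}b,\qquad\Lambda_\star(F):=(K^{k-1}b)^TJ_k(F).$$

Then $\Lambda_\star(FG)=J_k(F)^TJ_k(G)$. The functional $\Lambda_\star$ is integration against a positive measure with at least $k$ atoms, each the reciprocal of a nonzero eigenvalue of $K$. The map $J_k$ sends $\Pi_{k-1}$ bijectively onto $\mathcal K_k$ and $\Pi_{k-2}$ onto $K\mathcal K_{k-1}$. Also $J_k(\xi^{k-1})=b$ and $J_k(\xi^k)=y_\star$.

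There are therefore unique $P_k\in\xi^{k-1}+\Pi_{k-2}$ and $R_k\in\xi^k+\Pi_{k-2}$ with

$$J_k(P_k)=p_k,\qquad J_k(R_k)=y_\star-y_k^L.$$

Both are $\Lambda_\star$-orthogonal to $\Pi_{k-2}$. In particular $P_k$ is an orthogonal polynomial, so its zeros lie in the convex hull of the atoms.

The two polynomials are coprime. A common zero $\vartheta$ would give

$$0=\Lambda_\star\Big(R_k\frac{P_k}{\xi-\vartheta}\Big)=\Lambda_\star\Big(P_k\frac{R_k}{\xi-\vartheta}\Big)=\phi_k^2.$$

Because $F(K)b=J_k(\xi^{k-1}F(1/\xi))$ for $F\in\Pi_{k-1}$, the proof of Proposition 1 shows that

$$R_k-\operatorname{trace}(\widehat T^{-1})P_k=\det(\xi I-\widehat T^{-1}),\qquad R_k-\gamma_{k-1}P_k=\xi\det(\xi I-T_{k-1}^{-1}). \tag{10}$$

**Proposition 2.** *Initially $P_1=1$, $R_1=\xi$ and $\phi_1=\beta_1$. If $\beta_{k+1}\ne0$, set $C_k:=R_k-\gamma_kP_k$ and $s^2:=\beta_{k+1}^2\tau_k^2/(\phi_k^2+\beta_{k+1}^2\tau_k^2)$. Then*

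$$\phi_{k+1}^2=s^2\phi_k^2,\qquad P_{k+1}=s^2\xi P_k+(1-s^2)C_k,\qquad R_{k+1}=\xi C_k+\gamma_kP_{k+1}. \tag{11}$$

*Proof.* The vectors $p_k$ and $r_k^C$ lie in $b+K\mathcal K_k$ and are orthogonal to each other and to $K\mathcal K_{k-1}$. The shortest vector on the line through them is $s^2p_k+(1-s^2)r_k^C$, with squared norm $s^2\phi_k^2$. It is also orthogonal to $p_k-r_k^C$, hence to all of $K\mathcal K_k$, so it equals $p_{k+1}$. Now

$$J_{k+1}(F)=KJ_k(F),\qquad J_{k+1}(\xi F)=J_k(F), \tag{12}$$

and $J_k(C_k)=y_\star-y_k^C$. Thus $J_{k+1}(\xi P_k)=p_k$ and $J_{k+1}(C_k)=r_k^C$, which gives $P_{k+1}$.

By Proposition 1, $J_{k+1}$ maps both $\xi C_k$ and $R_{k+1}-\gamma_kP_{k+1}$ to $y_\star-y_k^C$. Their difference lies in $\Pi_k$, where $J_{k+1}$ is injective. ∎

At $\xi=\sigma_{\rm est}^{-2}$, (11) is a homogeneous form of the Gauss-Radau update of Meurant and Tichý (2013). It can be run at any real $\xi$ without breakdown.

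## 4. Optimal error bounds.

### 4.1. Enclosures and compatible matrices.

An *enclosure* is a set

$$\mathcal E=[\xi_1,\xi_2]\cup\dots\cup[\xi_{2g-1},\xi_{2g}],\qquad\xi_1<\dots<\xi_{2g},$$

whose interior contains the reciprocal of every nonzero eigenvalue of $K$. Until section 7 we take $\xi_1\ge0$. The hypothesis of (2) says that $[0,\sigma_{\rm est}^{-2}]$ is an enclosure.

A symmetric matrix $K'$ of any order $m'\ge m$ is *compatible* at step $k$ if $K'U_{k-1}=KU_{k-1}$, $b\in\operatorname{Range}(K')$, and the reciprocals of its nonzero eigenvalues lie in $\mathcal E$. Compatible matrices share the vectors $K^ib$ for $i<k$. They therefore share $y_k^L$, $p_k$, $P_k$, $R_k$ and the restriction of $\Lambda_\star$ to $\Pi_{2k-2}$.

Each compatible matrix comes from a problem (1) with the same completed steps. Indeed, $(K')^{1/2}U_{k-1}$ and $V_{k-1}L_{k-1}^T$ have the same Gram matrix, so some $S$ with orthonormal columns maps the first to the second. Then $A':=(K')^{1/2}S^T$ satisfies

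$$A'A'^T=K',\qquad A'^TU_{k-1}=V_{k-1}L_{k-1}^T,\qquad A'V_{k-1}=U_kB_{k-1}.$$

We call an upper bound *optimal* if it is the supremum of the error over compatible matrices, and similarly for lower bounds.

### 4.2. Interpolation at the endpoints.

A *weight* is a product, possibly empty, of distinct polynomials from the list

$$\xi-\xi_1,\qquad\xi_{2g}-\xi,\qquad(\xi-\xi_{2i})(\xi-\xi_{2i+1})\quad(1\le i<g).$$

A weight $W$ is positive in the interior of $\mathcal E$, and its zeros are simple and are endpoints. We write $\varsigma_W=\pm1$ for its leading coefficient. The next lemma is known (Krein and Nudelman, 1977; Kuhlmann, Marshall, and Schwartz, 2005), and we include its short proof.

**Lemma 1.** *A nonzero polynomial $F$ that is nonnegative on $\mathcal E$ is a sum of terms $Wq^2$, where $W$ is a weight and $\deg(Wq^2)\le\deg F$.*

*Proof.* The conclusion is preserved under products, so we factor $F$. Monic irreducible quadratics are sums of squares, and zeros interior to $\mathcal E$ have even multiplicity. A zero $\vartheta\le\xi_1$ contributes $(\xi-\xi_1)+(\xi_1-\vartheta)$. A zero $\vartheta\ge\xi_{2g}$ contributes $(\xi_{2g}-\xi)+(\vartheta-\xi_{2g})$.

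Each closed gap $[\xi_{2i},\xi_{2i+1}]$ contains an even number of zeros. The factor belonging to a pair of them is a convex combination of $(\xi-\xi_{2i})^2$, $(\xi-\xi_{2i})(\xi-\xi_{2i+1})$ and $(\xi-\xi_{2i+1})^2$. The remaining constant factor is positive. ∎

For a trial pair $(\gamma,\delta)\in\mathbb R^2$, let $C:=R_k-\gamma P_k$. Let $\Lambda=\Lambda_{\gamma,\delta}$ be the linear functional on $\Pi_{2k}$ that agrees with $\Lambda_\star$ on $\Pi_{2k-2}$ and satisfies

$$\Lambda(R_kP_k)=\phi_k^2\gamma,\qquad\Lambda(R_k^2)=\phi_k^2(\gamma^2+\delta). \tag{13}$$

Every extension from $\Pi_{2k-2}$ to $\Pi_{2k}$ has this form, for a unique pair that depends continuously on the extension. By (5), the functional of a compatible matrix with coordinates $(\gamma,\delta)$ is $\Lambda_{\gamma,\delta}$. For every trial pair,

$$\Lambda(P_k\Pi_{k-2})=\Lambda(C\,\Pi_{k-1})=0,\qquad\Lambda(P_k^2)=\phi_k^2,\qquad\Lambda(C^2)=\phi_k^2\delta. \tag{14}$$

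Let $W$ be a weight of degree $d$ with $1\le d\le2k$, and put $h:=\lceil d/2\rceil$. We seek a monic $D$ of degree $d-h$ and an $N\in\Pi_{h-1}$ such that

$$D(\xi_i)\big(R_k(\xi_i)-\gamma P_k(\xi_i)\big)=N(\xi_i)P_k(\xi_i)\qquad\text{whenever }W(\xi_i)=0. \tag{15}$$

This linear system has order $d\le2g$. It asks that $N/D$ interpolate $R_k/P_k-\gamma$ in the linearized sense.

**Lemma 2.** *System (15) has a unique solution for every $\gamma$. The coefficient $\psi_W(\gamma)$ of $\xi^{h-1}$ in $N$ is a polynomial in $\gamma$ of degree at most two. The polynomial $q_W:=\varsigma_W(DC-NP_k)/W$ minimizes $\Lambda(Wq^2)$ over monic $q$ of degree $k-h$, and*

$$\Lambda(Wq_W^2)=\begin{cases}\varsigma_W\phi_k^2\,(\gamma-\psi_W(0)),&d\text{ odd},\\ \varsigma_W\phi_k^2\,(\delta-\psi_W(\gamma)),&d\text{ even}.\end{cases} \tag{16}$$

*For odd $d$, $q_W$ is independent of $(\gamma,\delta)$.*

*Proof.* Let $0\ne F\in\Pi_{k-h-1}$. For arbitrary $D\in\Pi_{d-h}$ and $N\in\Pi_{h-1}$,

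$$\Lambda\big((DC-NP_k)F\big)=0,\qquad\Lambda(WF^2)>0. \tag{17}$$

The first relation follows from (14), because $\deg(DF)\le k-1$ and $\deg(NF)\le k-2$. The second holds because $WF^2\in\Pi_{2k-2}$ and $\Lambda_\star$ has at least $k$ atoms, all interior to $\mathcal E$.

A solution of the homogeneous system has $\deg D<d-h$, so $DC-NP_k=WF$ with $F\in\Pi_{k-h-1}$. By (17), $F=0$. Since $C$ is coprime to $P_k$ and has degree $k>h-1$, this forces $N=D=0$. Thus (15) is nonsingular.

For its solution, $q_W$ is monic of degree $k-h$, and (17) shows that it is the minimizer. Moreover,

$$\varsigma_W\Lambda(Wq_W^2)=\Lambda(C\,Dq_W)-\Lambda(P_k\,Nq_W).$$

By (14), the last term equals $\phi_k^2\psi_W(\gamma)$. The monic polynomial $Dq_W$ has degree $k$ for even $d$ and $k-1$ for odd $d$. The first term is therefore $\phi_k^2\delta$ or zero, respectively.

Suppose $d$ is odd. If $(D,N)$ solves (15) for $\gamma=0$, then $(D,N-\gamma D)$ solves it for general $\gamma$. Hence $\psi_W(\gamma)=\psi_W(0)-\gamma$, and $q_W$ does not change.

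Suppose $d$ is even. The minimum is the Schur complement of the leading block of order $k-h$ in $[\Lambda(W\xi^{i+j})]_{i,j=0}^{k-h}$. That block is fixed. By (13), the bordering column is affine in $\gamma$ and the corner entry is quadratic. Hence $\psi_W$ has degree at most two. ∎

### 4.3. The error region.

Let $\mathcal W_k$ be the set of weights of degree between $1$ and $2k$. Define $\Omega_k$ as the set of $(\gamma,\delta)$ such that $\delta\ge0$ and, for all $W\in\mathcal W_k$,

$$\varsigma_W(\gamma-\psi_W(0))\ge0\quad(\deg W\text{ odd}),\qquad\varsigma_W(\delta-\psi_W(\gamma))\ge0\quad(\deg W\text{ even}). \tag{18}$$

With $W$ ranging over the members of $\mathcal W_k$ of odd degree, set

$$\gamma_-:=\max_{\varsigma_W=1}\psi_W(0),\qquad\gamma_+:=\min_{\varsigma_W=-1}\psi_W(0).$$

**Theorem 1.** *For every enclosure $\mathcal E$, the set $\Omega_k$ is compact and is the closure of the set of coordinates of compatible matrices. In particular, $(\gamma_\star,\delta_\star)\in\Omega_k$. If $0\notin\mathcal E$, every point of $\Omega_k$ is attained. The projection of $\Omega_k$ onto the first coordinate is $[\gamma_-,\gamma_+]$.*

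*Proof.* Let $\mathcal M_j$ be the cone of functionals on $\Pi_j$ given by finitely supported nonnegative measures on $\mathcal E$. It has a compact base, defined by $\Lambda(1)=1$, and so is closed. By separation, it consists of the functionals that are nonnegative on every $F\in\Pi_j$ with $F\ge0$ on $\mathcal E$. Its interior consists of those that are positive on every such nonzero $F$.

By (14), $\Lambda_{\gamma,\delta}(q^2)\ge0$ for all $q\in\Pi_k$ exactly when $\delta\ge0$. Lemma 2 and (17) deal with the other weights. Lemma 1 then gives

$$(\gamma,\delta)\in\Omega_k\iff\Lambda_{\gamma,\delta}\in\mathcal M_{2k}. \tag{19}$$

Thus $\Omega_k$ contains the coordinates of every compatible matrix. It is compact because $\Lambda_{\gamma,\delta}(1)$ is fixed.

Conversely, let $\mu$ be a finitely supported measure on $\mathcal E$ that represents $\Lambda_{\gamma,\delta}$. Suppose first that $\mu$ has no atom at zero. The restriction of $J_k$ to $\Pi_{k-1}$ is an isometry from a subspace of $L^2(\mu)$ onto $\mathcal K_k$. Extend it to an isometry $J':L^2(\mu)\to\mathbb R^{m'}$. Define

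$$K'J'(F):=J'(F/\xi),$$

and let $K'$ vanish on the orthogonal complement of the range of $J'$. Then $K'$ is symmetric, and its nonzero eigenvalues are the reciprocals of the atoms. Also $K'K^ib=K^{i+1}b$ for $i\le k-2$, and $b=K'J'(\xi^k)$. Hence $K'$ is compatible. Its functional is integration against $\mu$, so its coordinates are $(\gamma,\delta)$.

If $0\in\mathcal E$, we approximate. The restriction of $\Lambda_\star$ to $\Pi_{2k-2}$ is interior to $\mathcal M_{2k-2}$, because a nonnegative polynomial that it annihilates has $k$ double zeros. Restriction maps $\mathcal M_{2k}$ onto $\mathcal M_{2k-2}$, and hence interior onto interior (Rockafellar, 1970, Theorem 6.6). Some $\Lambda^\circ$ interior to $\mathcal M_{2k}$ therefore agrees with $\Lambda_\star$ on $\Pi_{2k-2}$.

For $0<t\le1$, the functional $(1-t)\Lambda_{\gamma,\delta}+t\Lambda^\circ$ is also interior and has the same restriction. Measures without an atom at zero give a dense convex subset of $\mathcal M_{2k}$, and such a subset contains the interior. The construction above thus applies for every $t>0$. The resulting coordinates tend to $(\gamma,\delta)$ as $t\to0$.

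Finally, (18) confines $\gamma$ to $[\gamma_-,\gamma_+]$. For any $\gamma$ in that interval, the restriction of $\Lambda_{\gamma,0}$ to $\Pi_{2k-1}$ is nonnegative on each term $Wq^2$ in that space. Terms of odd degree are covered by (16)–(17), and those of even degree lie in $\Pi_{2k-2}$. By Lemma 1, this restriction is represented by a measure on $\mathcal E$. On $\Pi_{2k}$ that measure gives $\Lambda_{\gamma,\delta}$ for some $\delta$, and (19) shows that $(\gamma,\delta)\in\Omega_k$. ∎

### 4.4. The optimal quadrature.

The weight that determines $\gamma_+$ also identifies the extremal quadrature of Markov-Krein theory. This gives the optimal form of (2).

**Theorem 2.** *Let $\mathcal E$ be an enclosure with $\xi_1\ge0$, put $\sigma_{\rm est}:=\xi_{2g}^{-1/2}$, and let $W$ attain the minimum that defines $\gamma_+$. There is a compatible $K_+$ with at most $k+g-1$ nonzero eigenvalues, all reciprocals of zeros of $Wq_W$, such that*

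$$b^Tf(K')b\le b^Tf(K_+)b\le\beta_1^2e_1^Tf(\widetilde T_k)e_1$$

*for every compatible $K'$ and every $f\in C^{2k-1}[\sigma_{\rm est}^2,\infty)$ with $f^{(2k-1)}\le0$. Here $f(0):=0$.*

*Proof.* The weight $W$ contains the factor $\xi_{2g}-\xi$ but not $\xi-\xi_1$. Its zeros are therefore positive, $W(0)>0$, and $h\le g$. By (17), $q_W$ is an orthogonal polynomial for the positive functional $F\mapsto\Lambda_\star(WF)$, so its zeros lie in $(0,\xi_{2g})$.

Choose $(\gamma_+,\delta)\in\Omega_k$ and a representing measure. By (16), this measure annihilates $Wq_W^2$. It is thus supported on the at most $k+h-1$ zeros of $Wq_W$ and has no atom at zero. Let $K_+$ be the matrix built from it in the proof of Theorem 1.

The polynomial $Z(\lambda):=\lambda^{2k-1}(Wq_W^2)(1/\lambda)$ has degree $2k-1$, a positive leading coefficient, and all its zeros in $[\sigma_{\rm est}^2,\infty)$. It is nonnegative whenever $1/\lambda\in\mathcal E$. Let $H\in\Pi_{2k-2}$ be the Hermite interpolant of $f$ at those zeros. The remainder formula gives $f(\lambda)\le H(\lambda)$ whenever $1/\lambda\in\mathcal E$. Compatible matrices share $b^TK^ib$ for $i\le2k-2$, so

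$$b^Tf(K')b\le b^TH(K')b=b^TH(K_+)b=b^Tf(K_+)b.$$

For the second inequality, apply the first with the enclosure $[0,\xi_{2g}]$, for which $K_+$ is compatible. By (10), the nodes of the extremal rule are then the eigenvalues of $\widetilde T_k$. That rule and the Gauss-Radau rule are both exact on $\Pi_{k-1}$, so they coincide. ∎

### 4.5. Bounds for the iterates.

Define

$$\Phi_k(\theta):=\max\{(\gamma-\theta)^2+\delta:(\gamma,\delta)\in\Omega_k\}.$$

Theorem 1, together with (7) and (9), yields the following result.

**Corollary 1.** *For every enclosure with $\xi_1\ge0$, the following bounds hold and are optimal:*

$$\phi_k^2(\gamma_--\gamma_{k-1})\le\|x_\star-x_{k-1}^C\|^2\le\phi_k^2(\gamma_+-\gamma_{k-1}), \tag{20}$$

$$\|y_\star-y_k^L\|^2\le\phi_k^2\Phi_k(0), \tag{21}$$

$$\|y_\star-y_j^C\|^2\le\sum_{i=j}^{k-1}(\gamma_i-\gamma_j)^2(\phi_i^2-\phi_{i+1}^2)+\phi_k^2\Phi_k(\gamma_j)\qquad(1\le j<k). \tag{22}$$

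*Taking the minimum instead of the maximum in $\Phi_k$ gives the optimal lower bounds in (21)–(22).*

In particular, no valid sliding-window bound based on the same steps and enclosure is smaller than (22), whatever the delay $k-j$.

The computation at iteration $k$ has three parts.

1. Solve (15) for each $W\in\mathcal W_k$, once if its degree is odd and for three values of $\gamma$ if it is even.
2. Evaluate the desired bounds. Each value of $\Phi_k$ is the maximum of a piecewise quadratic function of one variable.
3. Set $\gamma_k=\gamma_{k-1}+\tau_k^2/\phi_k^2$ and advance (11) at the $2g$ endpoints.

Forming (18) takes $O(2^gg^3)$ scalar operations, independently of $k$, $m$ and $n$. No additional vectors are needed.

## 5. One and two intervals.

### 5.1. One interval.

**Corollary 2.** *If the enclosure is $[\xi_1,\xi_2]$, then*

$$\gamma_-=\frac{R_k(\xi_1)}{P_k(\xi_1)}<\gamma_+=\frac{R_k(\xi_2)}{P_k(\xi_2)},\qquad\Omega_k=\Big\{(\gamma,\delta):0\le\delta\le(\xi_2-\xi_1)\frac{(\gamma-\gamma_-)(\gamma_+-\gamma)}{\gamma_+-\gamma_-}\Big\}.$$

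*With $\chi:=\frac12(\xi_2-\xi_1)$, $\rho:=\frac12(\gamma_+-\gamma_-)$ and $\eta:=|\frac12(\gamma_++\gamma_-)-\theta|$,*

$$\Phi_k(\theta)=\begin{cases}(\rho+\eta)^2,&\rho+\eta\ge\chi,\\ \chi\big(\rho+\eta^2/(\chi-\rho)\big),&\rho+\eta<\chi.\end{cases} \tag{23}$$

*In the second case $\Phi_k(\theta)>(\rho+\eta)^2$.*

*Proof.* The two linear weights give $\gamma_\pm$. For their product, (15) reads

$$(\xi_1+D(0))(\gamma_--\gamma)=N=(\xi_2+D(0))(\gamma_+-\gamma).$$

This system is nonsingular and $\Omega_k$ is nonempty, so $\gamma_-<\gamma_+$. Eliminating $D(0)$ gives the stated region.

It remains to maximize $(t+\eta)^2+(\chi/\rho)(\rho^2-t^2)$ over $|t|\le\rho$. Subtracting this function from $(\rho+\eta)^2$ leaves

$$(\rho-t)\big[2\eta+(1-\chi/\rho)(\rho+t)\big].$$

If $\rho+\eta\ge\chi$, the bracket is nonnegative at both ends of the interval, so the maximum is at $t=\rho$. Otherwise the function is strictly concave, with its maximum at $t=\eta\rho/(\chi-\rho)<\rho$. ∎

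For $\mathcal E=[0,\sigma_{\rm est}^{-2}]$, (10) gives $\gamma_-=\gamma_{k-1}$ and $\gamma_+=\tilde\gamma_k\ge2\chi$. Then (21) is the bound $\tilde\zeta_k^2$ of (3), and the upper bound in (20) is $\tilde\tau_k^2$. Through (5), the region describes an ellipsoid with $y_{k-1}^C$ on its boundary. This special case is due to Hallman (2020).

### 5.2. A gap above the smallest singular values.

Suppose that the smallest singular values are known to form a narrow cluster, separated from the rest. The number of singular values in the cluster need not be known.

**Proposition 3.** *Let the enclosure be $[0,\xi_2]\cup[\xi_3,\xi_4]$, with $\xi_4=(1+\epsilon)\xi_3$ and $\epsilon\le1$. If $P_k$ has a zero in $[\xi_3,\xi_4]$, the upper bound in (20) exceeds $\|x_\star-x_{k-1}^C\|^2$ by at most*

$$(1+\epsilon)\,\xi_2\phi_k^2+\tfrac14\epsilon^2\|x_\star\|^2.$$

*Proof.* Let $\vartheta$ be that zero. Take $W=(\xi_4-\xi)(\xi-\xi_2)(\xi-\xi_3)$ and $q=P_k/(\xi-\vartheta)$. By (7) and Lemma 2, the excess is at most $\Lambda_\star(Wq^2)$. On $[0,\xi_2]$,

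$$Wq^2\le(\xi_4-\xi)\frac{\xi_2-\xi}{\xi_3-\xi}P_k^2\le(1+\epsilon)\xi_2P_k^2.$$

On $[\xi_3,\xi_4]$ we have $W\le\epsilon^2\xi^3/4$. There also $|q|\le\xi^{k-2}$, because the zeros of $q$ lie in $[0,\xi_4]\subset[0,2\xi]$. Now use $\Lambda_\star(P_k^2)=\phi_k^2$ and $\Lambda_\star(\xi^{2k-1})=b^Ty_\star=\|x_\star\|^2$. ∎

The gain over one interval is unbounded. For small $t>0$, take

$$A=\operatorname{diag}(1,t^{-1/2}),\qquad b=(1,t^{5/2}),\qquad\mathcal E=[0,2t]\cup[1-t^2,1+t^2],\qquad k=2.$$

Direct calculation gives

$$P_2=\xi-\frac{1+t^4}{1+t^3},\qquad R_2=\xi^2-\frac{1+t^5}{1+t^3},\qquad\phi_2^2=\frac{t^3(1-t)^2}{1+t^3}.$$

With $\sigma_{\rm est}^{-2}=1+t^2$, we find $\gamma_\star=1+t$, $\gamma_1=1+O(t^4)$ and $\tilde\gamma_2=2+O(t)$.

The error in $x_1^C$ is therefore $(1+o(1))t^{1/2}\phi_2$, while its Gauss-Radau bound is $(1+o(1))\phi_2$. By Proposition 3, the bound on this error from (20) is at most $(2+o(1))t^{1/2}\phi_2$.

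The same gain occurs for $y_1^C$. The optimal bound based on $\sigma_{\rm est}$ alone is at least $\phi_2(\tilde\gamma_2-\gamma_1)=(1+o(1))\phi_2$. The bound from (22) is at most $(2+o(1))t^{1/2}\phi_2$, because $\|y_\star-y_1^C\|\le\|x_\star-x_1^C\|/\sigma_{\rm est}$ for every compatible problem.

## 6. Tightness of the LNLQ bounds.

We now assume only what is assumed for (3), and bound the overestimation.

**Theorem 3.** *Let $0<\sigma_{\rm est}<\sigma_r$, $\kappa:=\sigma_1/\sigma_{\rm est}$ and $\nu_k:=\sigma_{\rm est}^2\|L_k^{-1}\|_F^2$. Then*

$$1\le\frac{|\tilde\zeta_k|}{\|y_\star-y_k^L\|}\le1+\frac{1-\kappa^{-2}}{\nu_k}\le1+\frac{\kappa^2-1}{k}, \tag{24}$$

$$1\le\frac{\Delta_k^2}{\|x_\star-x_k^L\|^2}\le1+\frac1{4\nu_k^2}. \tag{25}$$

*For every $k\ge1$ and $\kappa>1$, the last constant in (24) is best possible.*

*Proof.* The lower bounds are (3). Let $\theta_i$ and $\tilde\theta_i$ be the eigenvalues of $T_k$ and $\widetilde T_k$ in increasing order. The matrix $T_k-\widetilde T_k$ is positive semidefinite of rank one, so $\theta_i\le\tilde\theta_{i+1}\le\theta_{i+1}$. Hence

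$$0\le\tilde\gamma_k-\gamma_k\le\sigma_{\rm est}^{-2}-\theta_k^{-1}\le\sigma_{\rm est}^{-2}(1-\kappa^{-2}). \tag{26}$$

By (6), (7) and $\gamma_\star\ge\gamma_k$, the ratio in (24) is at most $\tilde\gamma_k/\gamma_k$. Together with (26) and $\gamma_k\ge k/\sigma_1^2$, this proves (24).

Interlacing the eigenvalues of $\widetilde T_k$ with those of its submatrix $T_{k-1}$ similarly gives $\tilde\gamma_k-\gamma_{k-1}\le\sigma_{\rm est}^{-2}$. This is the simple upper bound of Meurant and Tichý (2019) in our coordinates. By (6)–(8),

$$\frac{\Delta_k^2}{\|x_\star-x_k^L\|^2}-1\le\frac{(\tilde\gamma_k-\gamma_k)(\gamma_k-\gamma_{k-1})}{\gamma_k^2}\le\frac{(\tilde\gamma_k-\gamma_{k-1})^2}{4\gamma_k^2}\le\frac1{4\nu_k^2}.$$

For sharpness, let $A$ be diagonal of order $k$ with distinct positive entries, the largest equal to $\sigma_1$, and let $b$ be the vector of ones. Then $y_\star=y_k^C$, so the ratio in (24) equals $\tilde\gamma_k/\gamma_k$. As all entries tend to $\sigma_1$, interlacing gives $\gamma_k\to k\sigma_1^{-2}$ and $\tilde\gamma_k\to\sigma_{\rm est}^{-2}+(k-1)\sigma_1^{-2}$. The ratio tends to $1+(\kappa^2-1)/k$. ∎

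The useful form of Theorem 3 is the one with $\nu_k$, which is computable and increasing. It satisfies $\nu_k\ge\sigma_{\rm est}^2/\sigma_{\min}(L_k)^2$. Once $\sigma_{\min}(L_k)$ is close to $\sigma_{\rm est}$, the LNLQ bounds therefore stay within factors of about $2$ for $y$ and $\sqrt5/2$ for $x$, however loose the CRAIG bounds become.

Letting $\sigma_{\rm est}\uparrow\sigma_r$ in (26) also shows that

$$|\bar\zeta_k|\le\|y_\star-y_k^L\|\le\Big(1+\frac1{\sigma_r^2\gamma_k}\Big)|\bar\zeta_k|.$$

This quantifies the accuracy of $|\bar\zeta_k|$, an estimate whose computation needs no spectral information.

Finally, (6) compares the two known bounds on $\|y_\star-y_k^C\|^2$. The one in (4), divided by Arioli's bound $(\tilde\tau_k^2-\tau_k^2)/\sigma_{\rm est}^2$, equals $\sigma_{\rm est}^2(\tilde\gamma_k+\gamma_k)\ge1+\nu_k$. This accounts for the ordering seen in the experiments of Estrin et al. (2019c).

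## 7. Extension to symmetric indefinite systems.

Let $K$ be any symmetric matrix and $0\ne b\in\operatorname{Range}(K)$. Take $U_k$ and $T_k$ from the Lanczos process, so that $y_k^L$ is the SYMMLQ iterate (Paige and Saunders, 1975). We now allow $\xi_1<0$.

Positive semidefiniteness was not used in (5), in the construction of $P_k$ and $R_k$, or in the first assertions of Proposition 1, (7) and (10). Nor was it used in Lemmas 1–2, Theorem 1 or Corollary 2. All of these remain valid, and (21) is optimal for every enclosure.

Because $T_k$ may be singular, we do not use (11). The rules (12) turn the Lanczos recurrence and the SYMMLQ vector updates into scalar recurrences of fixed length for $P_k(\xi_i)$ and $R_k(\xi_i)$.

**Corollary 3.** *Suppose that every nonzero eigenvalue of $K$ has modulus greater than $\lambda_{\rm est}>0$. Put $\chi:=1/\lambda_{\rm est}$ and $\gamma_\pm:=R_k(\pm\chi)/P_k(\pm\chi)$. The optimal bound on the SYMMLQ error for the enclosure $[-\chi,\chi]$ is*

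$$\|y_\star-y_k^L\|\le\phi_k\Phi_k(0)^{1/2},$$

*with $\Phi_k$ given by (23). The quantity $\phi_k\max|\gamma_\pm|$ bounds the error for every compatible matrix if and only if $\max|\gamma_\pm|\ge1/\lambda_{\rm est}$.*

*Proof.* Apply Theorem 1 and Corollary 2. For $\theta=0$ we have $\rho+\eta=\max|\gamma_\pm|$. ∎

By Proposition 1 and (10), $\phi_k|\gamma_\pm|$ is the Gauss-Radau estimate with node $\pm\lambda_{\rm est}$, provided that the modified tridiagonal exists and is nonsingular. Corollary 3 therefore decides when the larger of the two estimates is a guaranteed bound.

When the test fails, both estimates can be far too small. Take $K=\operatorname{diag}(1,-1,2)$, $b=(1,1,t)$, $\chi=1+t^2$ and $k=2$. Then $P_2=\xi+O(t^2)$ and $R_2=\xi^2-1+O(t^2)$, so both estimates are $O(t^2)$. The last component of $y_\star-y_2^L$ is $-\frac32t+O(t^3)$.

For a quasi-definite system the required gap is always known. Symmetric preconditioning by its definite diagonal blocks gives

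$$K=\begin{bmatrix}I&\bar A^T\\ \bar A&-I\end{bmatrix},\qquad K^2\succeq I.$$

Corollary 3 then applies with any $\lambda_{\rm est}\in(0,1)$ and any nonzero right-hand side. The error is measured in the norm defined by the preconditioner.

## 8. Discussion.

Theorem 1 describes what the completed steps and a finite union of spectral intervals imply about the error norms in Corollary 1. Regularized and preconditioned problems are covered by applying it to $[A\ \ \lambda I]$ or to the preconditioned matrix, with errors in the corresponding variables. Table 1 summarizes the relation to earlier bounds.

**Table 1.** *Error bounds in exact arithmetic, by available information.*

| Information | Earlier results | This paper |
|---|---|---|
| $\sigma_{\rm est}$ only | Gauss-Radau bounds (Estrin et al., 2019c); sharp ellipsoid (Hallman, 2020) | Converse inequalities for LNLQ (Theorem 3) |
| Finite union of intervals | Moment conditions of growing order (Krein and Nudelman, 1977) | Exact error region at a cost independent of $k$; optimal bounds for every delay (Theorem 1, Corollary 1) |
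| Indefinite matrix with a gap at zero | Gauss-Radau estimate (Estrin et al., 2019a) | Optimal bound and a validity test for the estimate (Corollary 3) |

Optimality does not exclude better bounds from further information, such as $\alpha_k$, the dimension of $A$, or the number of singular values in an interval. The number of weights grows like $2^g$, so the procedure is intended for a few intervals.

We have neither analyzed nor tested the formulas in floating-point arithmetic, where (15) may be ill-conditioned if endpoints are close. In particular, we do not address the question of Estrin et al. (2019c) on whether local orthogonality suffices for such bounds.
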